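# Which Metric Spaces Admit Consistent Sampling?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A consistent sampler on a finite metric space $X$ uses one random seed to draw an exact sample from every distribution on $X$. Its distortion is the worst ratio between the expected distance of two samples and the earthmover distance of their distributions. We determine the least possible distortion $\alpha(X)$, up to a polynomial, for every finite metric space:

$$C^{-1}\,\mathrm{ord}(X)^{1/C}\;\le\;\alpha(X)\;\le\;C\,\mathrm{ord}(X).$$

Here $C$ is an absolute constant, and $\mathrm{ord}(X)$ is the least $\rho$ for which $X$ has a random linear order in which the interval between any $x$ and $y$ has expected diameter at most $\rho\, d(x,y)$. The bounds do not depend on the size, dimension or aspect ratio of $X$.

Thus constant distortion is possible exactly when the space can be randomly ordered with constant distortion. Moreover, up to a polynomial loss, every consistent sampler can be replaced by one that alternates weighted min-hashing with inversion of a cumulative distribution function.

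## 1 Introduction

In consistent sampling, similar inputs should receive similar samples. When distinct items are unrelated, this means that the samples should be equal. The scheme of Manasse, McSherry and Talwar [15] draws an item in proportion to its weight, and two weightings collide with probability equal to their Jaccard similarity.

Items are often related by a metric $d$, and [15] lists the earthmover distance among the reasons to study consistent sampling. The natural goal is then

$$\mathbf E\, d(sample(P),sample(Q))\;\le\;\alpha\cdot \mathrm{EMD}(P,Q),\tag{1}$$

where $\mathrm{EMD}(P,Q)$ is the least expected distance under a coupling of the distributions $P$ and $Q$. A single coupling must be nearly optimal for all pairs at once.

There are two basic solutions. On the uniform metric, weighted min-hashing gives $\alpha=2$. On the line, applying the inverse cumulative distribution function to a shared uniform variable gives $\alpha=1$. A general $n$-point metric admits $\alpha=O(\log n)$ [11, 5, 7], which is optimal in the worst case [10]. This leaves open what makes a particular space easy or hard, and whether some third method succeeds on spaces that these two cannot reach.

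We show that, up to a polynomial in the distortion, there is no third method. The two basic spaces share a feature: each has a linear order in which everything between two nearby points is near them. A randomized form of this property is sufficient for consistent sampling. Our main contribution is that it is also necessary. From an arbitrary sampler we recover such an order.

### 1.1 Applications

#### 1.1.1 Similarity Estimation

Distances are often truncated or discounted before use. If $\varphi$ is concave, nondecreasing and positive except for $\varphi(0)=0$, then Jensen's inequality gives $\mathrm{ord}(X,\varphi\circ d)\le \mathrm{ord}(X,d)$. A sampler of distortion $\alpha$ for $d$ therefore yields one of distortion $\mathrm{poly}(\alpha)$ for every such $\varphi\circ d$, even when the original sampler behaves badly under $\varphi$.

#### 1.1.2 Rounding

A consistent sampler rounds the earthmover relaxation of metric labeling [11, 6]. In expectation it preserves assignment costs and multiplies separation costs by at most $\alpha$. Our theorem identifies the label metrics on which such a rounding can lose only a constant.

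#### 1.1.3 Embeddings

The standard general sampler starts from a random embedding into a special class of trees. We obtain a converse: any sampler of distortion $\alpha$ yields an embedding of $X$ into random dominating trees with expected distortion $\mathrm{poly}(\alpha)$. See the remark ending Section 2.

### 1.2 Previous Work

Kleinberg and Tardos [11] obtained constant distortion on hierarchically separated trees. Charikar [5] interpreted their rounding as locality-sensitive hashing. Chekuri et al. [6] treated the line and the truncated line, and our sampler uses their combination of random intervals and thresholds.

Angel and Spinka [2] raised the coupling problem for general costs. Li and Anantharam [14] studied $\alpha(X)$ systematically, calling it the optimal pairwise coupling ratio. They gave upper bounds for ultrametrics and many snowflake metrics, and found its growth with dimension for snowflaked Euclidean space. Lower bounds also follow from obstructions to embedding the earthmover distance in $L_1$ [10, 16]. We know of no earlier characterization of the spaces with bounded distortion.

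Two exact results anticipate ours. Broder and Mitzenmacher [4] showed that samplers with the exact resemblance property come from min-wise independent permutations. Van Mill and Wattel [17] showed that a compact Hausdorff space with a continuous selection is orderable. Orders with short intervals also appear as locality-sensitive orderings [8], where each pair need only be served by one order from a family.

The proof borrows several ideas. Deriving partitions from consistent labels is due to Krauthgamer and Roughgarden [12]. Lemma 5 sums over scales as in Assouad's embedding [3]. Lemma 6 excludes a metric version of the asteroidal triples that obstruct seriation [13]. The final construction treats flat and non-flat regions separately, in the spirit of Jones [9].

## 2 Main Result

Let $(X,d)$ be a finite metric space with at least two points. A *sampler of distortion $\alpha$* is a measurable map $h(P,\omega)\in X$, where $P$ is a distribution on $X$ and $\omega$ is a random seed, satisfying two conditions:

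1. **Exactness**: $h(P)$ has law $P$, for every $P$.
2. **Consistency**: inequality (1) holds for all $P,Q$.

Write $\alpha(X)$ for the infimum of such $\alpha$. For a linear order on $X$, let $[x,y]$ be the set of points between $x$ and $y$, inclusive. Define

$$\mathrm{ord}(X)=\min_{\text{random orders}}\ \max_{x\ne y}\ \frac{\mathbf E\,\mathrm{diam}[x,y]}{d(x,y)}.$$

**Theorem 1** *There is an absolute constant $C$ such that every finite metric space with at least two points satisfies*

$$\alpha(X)\le C\,\mathrm{ord}(X)\qquad\text{and}\qquad \mathrm{ord}(X)\le C\,\alpha(X)^C .$$

This section proves the first inequality, and Section 3 proves the second. Both use the following consequence of [15], which we call **CWS**. With a shared seed, one can sample from each nonzero nonnegative weighting $S$ of a finite set, in proportion to $S$, so that

$$\mathbf{Pr}[sample(S)\ne sample(S')]\le \frac{\|S-S'\|_1}{\|\max(S,S')\|_1}.$$

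We write $1_x$ for the unit mass at $x$.

### 2.1 Algorithm Definition

Fix a linear order. A *gap* is a pair of consecutive points, and its length is their distance. Let $R_j=100^jR_0$ for $0\le j\le J$, where $R_0$ is smaller than every nonzero distance and $R_J\ge \mathrm{diam}\,X$.

Inverting a cumulative distribution function pays for the total length of an interval, which can far exceed its diameter. We locate the stretches where this happens and use CWS there.

#### 2.1.1 Cut Production

We maintain weights $w_j$ on the gaps, with $w_0$ equal to length. At stage $j\ge1$, scan the gaps from left to right, skipping those longer than $R_j$. Group the others greedily into maximal runs whose endpoints have diameter at most $R_j$. Call these runs *blocks*.

A block is *heavy* if its $w_{j-1}$-weight is at least $2R_j$. Obtain $w_j$ by scaling each heavy block down to total weight $R_j$, leaving other weights unchanged. An interval of diameter at most $R_j$ has gaps in at most two blocks, so

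$$\mathrm{diam}\, I\le R_j\quad\Longrightarrow\quad w_j(I)\le 4R_j. \tag{2}$$

In each heavy block, lay the gaps end to end with lengths $w_{j-1}$. Overlay a uniformly shifted grid of spacing $R_j/10$. The gaps that it hits are the *cuts* of stage $j$. No gap of the block weighs more than $R_j$, so there are at least two cuts. The points between the first and last cut form the block's *core*, which the other cuts divide into *cells*.

#### 2.1.2 Algorithm

The $0$-*atoms* of an interval $I$ are its points, and they have size $0$. Its $j$-atoms are of two kinds:

- its nonempty intersections with stage-$j$ cores, which have *stage* $j$ and *size* $R_j$;
- the $(j-1)$-atoms of the intervals left when those cores are removed.

The cells of an atom are its intersections with the cells of its core. Each choice below uses its own independent seed, shared by all inputs.

**Sample**$(I,j,P)$

1. Choose a $j$-atom $A$ of $I$ in proportion to its mass, by inverting the cumulative distribution function in the given order.
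2. If $A$ has size $0$, return its point.
3. Choose a cell $K$ of $A$ by applying CWS to the masses of the cells.
4. Return **Sample**$(K,i-1,P)$, where $i$ is the stage of $A$.

The sampler draws the order and the cuts, and returns **Sample**$(X,J,P)$.

### 2.2 Proof of Correctness

Every choice is proportional to mass, so exactness holds. For consistency, let $L_j(I)$ be the total size of the $j$-atoms of $I$ plus the total length of the gaps between them.

**Lemma 2** *$L_j(I)\le 4w_j(I)+9R_j$. In particular, a stage-$i$ cell $K$ has $L_{i-1}(K)\le R_i/2$.*

**Proof:** This is clear if $j=0$ or $I$ is a point. Otherwise let $k$ heavy blocks of stage $j$ have gaps in $I$, and let $w$ be the weight of the other gaps of $I$. Each core contributes at most $3R_j$, including its two bounding gaps. At most $k+1$ intervals remain, of total $w_{j-1}$-weight at most $w+kR_j/5$. By induction,

$$L_j(I)\le 3kR_j+4(w+kR_j/5)+9(k+1)R_j/100\le 4(w+kR_j)+R_j .$$

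All but two of the $k$ blocks lie inside $I$, so $w+kR_j\le w_j(I)+2R_j$. ∎

We account for Step 1 as follows. If two runs choose different atoms, charge each gap between them its length plus the sizes of its two neighboring atoms. This bounds the distance between the outputs. The possible charges sum to at most $2L_j(I)$. Each is incurred with probability equal to the difference of the two cumulative distribution functions at that gap.

**Lemma 3** *Let a stage-$i$ atom have mass $m>0$. Adding mass $\eta$ at one of its points moves the output of Steps 3 and 4 by at most $3R_i\eta/(m+\eta)$ in expectation.*

**Proof:** We measure costs in units of $\eta/(m+\eta)$. A change of cell contributes at most $R_i$. If the cell is unchanged, the outputs can differ only when it contains the added mass.

Let that cell have new mass $m'$. It is chosen with probability at most $m'/(m+\eta)$, and its cumulative distribution function changes by at most $\eta/m'$. By Lemma 2, a change of atom inside it contributes at most $R_i$. Choosing the same atom in both runs contributes at most $3R_{i-1}$, by induction. ∎

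Now move mass $\eta$ from $x$ to $y$. Let $j_0$ be least with $R_{j_0}\ge\mathrm{diam}[x,y]$. Let $j$ be the larger of $j_0$ and the highest stage of a cut in $[x,y]$. Given the cuts, we claim that the output moves by $O(\eta R_j)$ in expectation.

The two runs agree unless they reach the choice that separates $x$ from $y$. They reach it with probability equal to the total mass being divided there.

- If the choice is among cells, its stage is at most $j$. Two uses of Lemma 3 give the claim. (If the atom holds no other mass, the claim is immediate.)
- If the choice is among the atoms of a cell of stage at most $j$, Lemmas 2 and 3 give the claim.
- Otherwise it is among $i$-atoms with $i\ge j$. An atom of stage above $j$ that met $[x,y]$ would contain it. So the atoms meeting $[x,y]$ restrict to the $j$-atoms of $[x,y]$. Only gaps between them are charged, and $L_j([x,y])\le25R_j$ by (2). Lemma 3 handles the two atoms containing $x$ and $y$.

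Every gap of a heavy block loses at least half its weight. Hence a stage-$i$ cut falls in $[x,y]$ with probability at most $20(w_{i-1}-w_i)([x,y])/R_i$. Telescoping and using (2),

$$\mathbf E\,R_j\le R_{j_0}+20\,w_{j_0}([x,y])\le 81R_{j_0}=O(\mathrm{diam}[x,y]).$$

Average over the order, and decompose an optimal transport plan into single moves. This proves $\alpha(X)=O(\mathrm{ord}(X))$.

**Remark:** The recursion also defines a tree on the atoms. Join consecutive atoms of a call by an edge whose length is the charge of their gap. Join each stage-$i$ atom to the first atom in each of its cells by an edge of length $R_i$. This tree dominates $d$, and each point is within $3R_i$ of its stage-$i$ atom. The three cases above bound the tree distance from $x$ to $y$ by $O(R_j)$, so the expected distortion is $O(\mathrm{ord}(X))$.

## 3 Recovering an Order

Fix a sampler $h$ of distortion $\alpha\ge2$. Moving a little mass from $x$ to $y$ changes some samples, possibly far from $x$ and $y$. We define a cost $c_R(x,y)$ that measures the changes at distance about $R$. Over all scales, these costs sum to $O(\alpha\, d(x,y))$. They will pay for separating $x$ from $y$ in the order.

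The obstacle is a long chain of points with almost no cost, since we cannot afford to cut it. We show that such a chain is nearly a line, and that near its middle the space contains nothing else. The order can then follow the chain.

Throughout, $C$ denotes absolute constants, $\mathrm{poly}$ denotes fixed polynomials, balls are closed, and $\langle t\rangle=\min(1,\max(0,t))$.

### 3.1 Responses

An *edge* is any pair $e=\{v,v'\}$ of distinct points, and $\ell_e=d(v,v')$. A *response system* assigns a pseudometric $\nu_e$ on $X$ to each edge. Writing $\nu_f=\sum_e|f(v)-f(v')|\,\nu_e$, we require, for all $x,y$ and all $f:X\to\mathbb R$,

$$\sum_e\ell_e\,\nu_e(x,y)\le\alpha\, d(x,y),\qquad |f(x)-f(y)|\le\nu_f(x,y).\tag{3}$$

Each enumeration $x_0,x_1,\dots$ of $X$ gives a response system. Let $\Omega$ be the open box of distributions with $0<P(x_k)<1000^{-k}$ for $k\ge1$, the remaining mass lying at $x_0$. For $w=1_x-1_y$, consistency gives

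$$\mathbf E\,d(h(P+\eta w),h(P))\le\eta\,\alpha\, d(x,y).$$

By Fatou's lemma and lower semicontinuity of variation, the sets $\Omega_v=\{P\in\Omega:h(P)=v\}$ have finite perimeter for almost every seed.

We use the structure theorem for finite partitions into sets of finite perimeter [1, Theorems 3.59 and 4.17]. It provides finite vector measures $\mu_{vv'}=-\mu_{v'v}$ on $\Omega$, mutually singular for distinct edges, such that the gradient of the indicator of $\Omega_v$ is $\sum_{v'\ne v}\mu_{vv'}$. These measures are the oriented interfaces between the parts. Put

$$\nu_e(x,y)=\mathbf E\,|w\cdot\mu_{vv'}|(\Omega)\,/\,\mathrm{vol}(\Omega).$$

This is a seminorm of $w$, hence a pseudometric. For $f$ with values in a normed space, the derivative of $f\circ h$ in direction $w$ has expected total variation $\mathrm{vol}(\Omega)\sum_e\|f(v)-f(v')\|\nu_e(x,y)$. Taking $f$ to be an isometric embedding in $\ell_\infty$, lower semicontinuity gives the first part of (3). The second holds because $\mathbf E f(h(P))$ has derivative $f(x)-f(y)$ in direction $w$.

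Finite differences are bounded by variation. So if $\Omega'$ and $\Omega'+\eta w$ lie in $\Omega$, then

$$\int_{\Omega'}\mathbf E\,|f(h(P+\eta w))-f(h(P))|\,dP\le\eta\,\mathrm{vol}(\Omega)\,\nu_f(x,y).\tag{4}$$

Given any response system, define the *cost at scale $R$* by

$$c_R(x,y)=\sum_e\ell_e\,\nu_e(x,y)\min(D_e/R,\;R/D_e),\qquad D_e=\mathrm{diam}(\{x,y\}\cup e).$$

Clearly $c_R\le\alpha d$ and $c_{R'}\le\max(R/R',R'/R)\,c_R$. For scales $R_k$ that at least halve at each step,

$$\sum_kc_{R_k}(x,y)\le4\alpha\, d(x,y).\tag{5}$$

We also have $c_R(x,y)\ge\min(\rho^2/R,R/3)$, where $\rho=d(x,y)$. Indeed, applying (3) to $(\rho-d(x,\cdot))_+$ shows that the edges meeting $B(x,\rho)$ satisfy $\sum\min(\ell_e,\rho)\nu_e(x,y)\ge\rho$. These edges have $\rho\le D_e\le\ell_e+2\rho$.

A *chain* is a finite sequence of points. It is *$(\kappa,R)$-cheap* if its diameter is at most $R$ and its steps have total $c_R$-cost at most $\kappa R$. For $\kappa<1/3$, each step then has length at most $\sqrt\kappa R$. A set is $(\kappa,R)$-cheap if any two of its points are joined by such a chain inside it.

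At scale $R$, a set $E$ of edges defines a pseudometric $\lambda_E=\sum_{e\in E}\min(\ell_e,R)\,\nu_e\le\alpha d$. Let $\lambda(x,y)$ be $\lambda_E(x,y)$ with $E$ the set of edges meeting $B(x,2R)\cup B(y,2R)$. The test function above gives

$$d(x,y)\le\lambda(x,y)\le\alpha\, d(x,y)\qquad\text{when } d(x,y)\le R.$$

If $r\le R$ and $r\le D\le\ell+20R$, then checking $D\le R$ and $D\ge R$ separately gives

$$\min(\ell,R)\le C(R/r)\,\ell\min(D/R,R/D).\tag{6}$$

Let $\gamma$ be a $(\kappa,R)$-cheap chain from $x$ to $y$. Suppose each edge of $E$ meets $B(x,10R)$ and has an endpoint at distance at least $r$ from $\gamma$. Summing (6) over the steps gives

$$\lambda_E(x,y)\le C\kappa R^2/r.\tag{7}$$

### 3.2 Partitions

Applying CWS to responses produces random partitions.

**Lemma 4** *Fix a response system, a point $o$ and $0<s\le R$. Let $\sigma\le2\alpha d$ be a pseudometric such that all points within $\sigma$-distance $4s$ of $B(o,R)$ lie in $B(o,5R)$. There is a random map $\pi:B(o,R)\to X$ with $\sigma(x,\pi x)\le4s$ and*

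$$\mathbf{Pr}[\pi x\ne\pi y]\le C(\alpha R/s)^2\,\big(c_R(x,y)+\sigma(x,y)\big)/R .$$

**Proof:** Give each orientation $(v,v')$ of each edge $e$ the weight

$$S_x(v,v')=\langle4-\sigma(x,v)/s\rangle\,\langle\sigma(x,v')/s-1\rangle\,\min(\ell_e,R)\,\nu_e(o,x),$$

and put $S_x(o,o)=\langle4-\sigma(x,o)/s\rangle R$. Let $\pi x$ be the first coordinate of the CWS sample from $S_x$.

We claim that $\|S_x\|_1\ge s/(2\alpha)$. This is clear if $\sigma(x,o)\le3s$. Otherwise $f=\langle\sigma(x,\cdot)/s-2\rangle$ has $\nu_f(o,x)\ge1$. On an edge where $f$ changes, it changes by at most $(2\alpha/s)\min(\ell_e,R)$, and one orientation has both cutoff factors equal to $1$. This proves the claim.

To pass from $S_x$ to $S_y$, first replace $\nu_e(o,x)$ by $\nu_e(o,y)$. Edges with nonzero cutoff have $s/(2\alpha)\le D_e\le\ell_e+6R$, so by (6) this changes the weights by at most $C(\alpha R/s)c_R(x,y)$. Then replace the cutoffs, which changes them by at most $(2\sigma(x,y)/s)\cdot3\alpha R$. The CWS bound finishes the proof. ∎

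In particular, for every power of two $r$ there is a random map $\pi_r:X\to X$ with

$$d(x,\pi_rx)\le r,\qquad\mathbf{Pr}[\pi_rx\ne\pi_ry]\le\beta_0\,d(x,y)/r,\qquad\beta_0=C\alpha^3.\tag{8}$$

For large $r$ take a constant map. Obtain $\pi_{r/2}$ by applying Lemma 4 to each fiber $\pi_r^{-1}(o)$, with $\sigma=d$, $R=r$ and $s=r/8$. The separation probabilities add geometrically.

### 3.3 Choosing the Enumeration

We want three given points to have a fair chance of outweighing an entire region, at every scale simultaneously.

**Lemma 5** *There are $\beta=\mathrm{poly}(\alpha)$ and a random enumeration of $X$ with the following property. Let $t\le R$, and let $Z$ be covered by $M$ balls of radius $3t/\beta$. Let $a,b,z$ be at distance at least $t/4$ from $Z$, with $\mathrm{diam}(Z\cup\{a,b,z\})\le5R$. Then $a,b,z$ precede all of $Z$ with probability at least $1/\mathrm{poly}(\alpha,M,R/t)$.*

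**Proof:** Make the following choices independently for each power of two $r\le\mathrm{diam}\,X$. Draw $\pi_r$. Let $p_r$ be $0$ with probability $1/2$ and otherwise uniform in $[0,1]$. Give the points independent Bernoulli$(p_r)$ colors $\xi$. Let $r'$ be the largest power of two at most $r/(100\beta_0)$, and put

$$F_r(x)=\mathbf E_{\pi'}\ \xi(\pi_r(\pi'x)),$$

averaging only over an independent copy $\pi'$ of $\pi_{r'}$. By (8), $F_r$ is always $(\beta_1/r)$-Lipschitz, where $\beta_1=200\beta_0^2$. Enumerate $X$ by decreasing value of $\sum_r\sqrt r\,F_r$, and set $\beta=1000\beta_1$.

Assume $Z$ is nonempty, and take $r\in(t/32,t/16]$. By (8) and Markov's inequality, with probability at least $1/2$ the map $\pi_r$ satisfies $\mathbf{Pr}_{\pi'}[\pi_r\pi'x\ne\pi_rx]\le1/4$ for each $x\in\{a,b,z\}$. With probability $\Omega(M^{-4})$, we also have $p_r\le1/(8M)$ and color $1$ at $\pi_ra,\pi_rb,\pi_rz$. Then $F_r\ge3/4$ at $a,b,z$.

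The values of $F_r$ on $Z$ depend only on other colors, and have mean $p_r$. Choose a point of $Z$ in each covering ball that meets it. With conditional probability at least $1/2$, all chosen points have $F_r\le1/4$. The Lipschitz bound then gives $F_r\le1/2$ on $Z$. So scale $r$ favors $a,b,z$ by at least $\sqrt r/4$.

Another scale $\rho$ changes these comparisons by at most $\min(\sqrt\rho,\,5\beta_1R/\sqrt\rho)$. Outside $O(\log(\beta_1R/t))$ scales, these bounds sum to less than $\sqrt r/4$. The exceptional scales other than $r$ all have $p_\rho=0$ with probability $1/\mathrm{poly}(\alpha,R/t)$. ∎

From now on, $\nu$ is the average of the response systems of Section 3.1 over this enumeration. It satisfies (3), and all costs refer to it.

### 3.4 Excluding Tripods

On a line, one of any three points blocks every path between the other two. Cheap chains behave in the same way.

**Lemma 6** *Given $0<\epsilon\le1/2$ and $M\ge1$, there is $\kappa=1/\mathrm{poly}(\alpha,M,1/\epsilon)$ such that, for all $R$ and all $r\in[\epsilon R,R]$, no points $a,b,z$ admit $(\kappa,R)$-cheap chains of all three of the following kinds:*

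- *a chain $\gamma$ from $a$ to $b$ that avoids $B(z,\epsilon R)$ and is covered by $M$ balls of radius $\epsilon R/\beta$;*
- *a chain from $a$ to some $z'\in B(z,r/(32\alpha))$ that avoids $B(b,r)$;*
- *a chain from $b$ to some $z''\in B(z,r/(32\alpha))$ that avoids $B(a,r)$.*

**Proof:** Suppose they exist. Put $t=\epsilon R$ and

$$f=\langle2-4d(a,\cdot)/r\rangle,\qquad g=\langle2-4d(b,\cdot)/r\rangle,\qquad q=\langle\beta\, d(\cdot,\gamma)/t-1\rangle.$$

Since $d(a,b)>r$, we have $f+g\le1$. Let $Z$ be the set where $f,g,q$ are all less than $1$. Lemma 5 applies to $Z$.

Fix an enumeration in which $a,b,z$ precede $Z$, and let $\nu^*$ be its response system. Let $k$ be the largest index of these three points, and $\eta=1000^{-k}/10$. Every distribution in $\Omega$ gives $Z$ mass at most $\eta/10$. For $P$ in a part of $\Omega$ of relative volume at least $0.9^3$, the three distributions

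$$P_x=P+\eta(1_{x_0}-1_x),\qquad x\in\{a,b,z\},$$

lie in $\Omega$. Write $s_x=h(P_x)$, $q_1=fq$ and $q_2=(1-f)q$. If $s_a,s_b\notin Z$, then

$$f(s_b)-f(s_a)\le\sum_{i=1}^2|q_i(s_a)-q_i(s_b)|+|g(s_a)-g(s_z)|+|f(s_b)-f(s_z)|.$$

To check this, note that the left side is nonpositive if $g(s_b)=1$ or $f(s_a)=1$. Three cases remain.

- If $q(s_b)=1$, then $q(s_a)=1$ or $g(s_a)=1$, and the $q_1$ term suffices.
- If $f(s_b)=1$ and $q(s_a)=1$, the $q_2$ term suffices.
- If $f(s_b)=1$ and $g(s_a)=1$, the last two terms sum to $2-f(s_z)-g(s_z)\ge1$.

By exactness the left side has expectation $\eta$. The event that $s_a$ or $s_b$ lies in $Z$ has probability at most $\eta/5$. Integrating over $P$ and applying (4),

$$1/2\le\nu^*_{q_1}(a,b)+\nu^*_{q_2}(a,b)+\nu^*_g(a,z)+\nu^*_f(b,z).$$

By (3), $\nu_g^*(z,z')$ and $\nu^*_f(z,z'')$ are each at most $1/8$. Averaging over enumerations therefore gives

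$$1/\mathrm{poly}(\alpha,M,1/\epsilon)\le\nu_{q_1}(a,b)+\nu_{q_2}(a,b)+\nu_g(a,z')+\nu_f(b,z'').$$

Each of the four functions changes by at most $C(\beta/t)\min(\ell_e,R)$ across an edge. An edge across which it changes meets $B(a,3R)$ and has an endpoint at distance at least $t/\beta$ from the corresponding chain. By (7), the right side is at most $C\kappa(\beta/\epsilon)^2$. This is a contradiction for suitable $\kappa$. ∎

### 3.5 Cheap Sets Are Lines

We first assume a covering bound, and then remove that assumption.

**Lemma 7** *Given $0<\epsilon\le1/2$ and $M\ge1$, there is $\kappa=1/\mathrm{poly}(\alpha,M,1/\epsilon)\le\epsilon^2$ with the following property. Suppose any two points of $S$ are joined inside $S$ by a $(\kappa,R)$-cheap chain covered by $M$ balls of radius $\epsilon R/\beta$. Then some $u:S\to\mathbb R$ satisfies*

$$\big||u(x)-u(y)|-\lambda(x,y)\big|\le C\alpha\epsilon R\qquad\text{for all }x,y\in S.$$

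**Proof:** Take $\kappa'\le1$ from Lemma 6. Put $\kappa=\epsilon^2\kappa'/2$ and $r_0=\kappa'R/(4\alpha)$. Write $\approx$ for equality up to $O(\alpha\epsilon R)$.

We first show that every triple in $S$ has a *middle*: a labeling $x,y,z$, with $y$ the middle, such that $\lambda(x,z)\approx\lambda(x,y)+\lambda(y,z)$.

Join the three pairs by chains as in the hypothesis. A *shortcut* of a chain omits the stretch between two points at distance at most $2r_0$. It is $(\kappa',R)$-cheap. By Lemma 6 with $r=\epsilon R$, we can label the triple so that the chain $\gamma$ from $x$ to $z$, and every shortcut of it, meets $B(y,\epsilon R)$.

Let $E$ consist of the edges with an endpoint within $2R$ of the triple. By (7), $\lambda\approx\lambda_E$ on its three pairs. If $x$ or $z$ lies in $B(y,\epsilon R)$, we are done. Otherwise let $\gamma_1$ be the part of $\gamma$ before its first visit to this ball, and $\gamma_2$ the part after its last visit. They are more than $2r_0$ apart, since otherwise a shortcut would avoid the ball.

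Let $E_i\subseteq E$ consist of the edges with both endpoints within $r_0$ of $\gamma_i$. Then $E_1$ and $E_2$ are disjoint. Each $\gamma_i$ has an end within $2\epsilon R$ of $y$, so (7) gives $\lambda_{E\setminus E_1}(x,y)\approx0$ and $\lambda_{E\setminus E_2}(y,z)\approx0$. Hence

$$\lambda_E(x,z)\ge\lambda_{E_1}(x,z)+\lambda_{E_2}(x,z)\approx\lambda_E(x,y)+\lambda_E(y,z).$$

The reverse inequality is the triangle inequality, so $y$ is a middle.

Now let $a,b$ maximize $\lambda$ on $S$, with value $\Delta$. If $\Delta$ is at most a large constant times $\alpha\epsilon R$, take $u=0$. Otherwise take $u=\lambda(a,\cdot)$. Maximality gives $\lambda(b,\cdot)\approx\Delta-u$.

The conclusion holds for $x,y$ unless $a$ is the middle of $\{a,x,y\}$ and $b$ is the middle of $\{b,x,y\}$. In that case, adding the two relations gives $\lambda(x,y)>\Delta-C_1\alpha\epsilon R$ for a constant $C_1$. Walk from $x$ toward $y$, stopping at the first $x'$ with $\lambda(x',y)\le\Delta-C_1\alpha\epsilon R$. The conclusion holds for $x',y$. Also $\lambda(x',y)\approx\Delta$, so $y$ is not a middle of $\{x,x',y\}$. Thus $\lambda(x,x')\approx0$, and the conclusion holds for $x,y$. ∎

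**Lemma 8** *For $0<\epsilon\le 1/2$ there are $M,1/\kappa\le\mathrm{poly}(\alpha,1/\epsilon)$ such that, for all $R$, every $(\kappa,R)$-cheap chain is covered by $M$ balls of radius $\epsilon R$.*

**Proof:** We may assume that $1/\epsilon$ is an integer and that $\alpha^2\beta\sqrt\epsilon$ is below a small absolute constant. Put $M_0=\epsilon^{-3}$ and $M=\epsilon^{-2}(M_0+1)$. Take $\kappa$ from Lemma 7 with parameters $\beta\epsilon$ and $M$, and write its error as $\theta R$, where $\theta=C\alpha\beta\epsilon$. By slicing $u$, we can split any set to which that lemma applies into at most $1/\epsilon$ *slices* of diameter at most $2\theta R$.

Let $\mathrm{sep}(\gamma)$ be the largest number of points of $\gamma$ that are pairwise more than $\epsilon R$ apart. It suffices to prove $\mathrm{sep}\le M$. If this fails, choose a counterexample whose scale $R$ is less than twice the infimum of such scales. The infimum is positive because $X$ is finite.

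The function $\mathrm{sep}$ is subadditive and grows by at most one per point. So the counterexample contains $\epsilon^{-2}$ disjoint subchains with $\mathrm{sep}=M_0+1$. One of them, $\gamma$, costs at most $\epsilon^2\kappa R$. Lemma 7 applies to $\gamma$ and divides it into slices. Put $R'=\sqrt\epsilon R$.

We claim that $\gamma$ is a union of at most $\epsilon^{-2}$ sets that are $(\kappa,5R')$-cheap. Its total $c_{5R'}$-cost is at most $\epsilon\kappa R'$, so this is clear if $\mathrm{diam}\,\gamma\le R'$. Otherwise each of its points starts a subchain, forward or backward, of diameter at most $R'$ whose ends are at least $R'/3$ apart. Give this subchain a *type*, namely the ordered pair of slices containing its ends.

Two subchains of one type, from $x$ to $x'$ and from $y$ to $y'$, must come within $2r$ of each other, where $r=\kappa R'/\alpha$. Suppose not. Let $E$ be the edges meeting $B(x,R)$, and $E_1\subseteq E$ those with both endpoints within $r$ of the first subchain. By (7),

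$$R'/3\le\lambda_E(x,x')\le\lambda_{E\setminus E_1}(x,x')+\lambda_{E_1}(y,y')+4\alpha\theta R\le C\alpha\epsilon R'+4\alpha\theta R,$$

which is false for our $\epsilon$.

Thus two points in the union of a type are joined by two subchains and one step of cost at most $2\kappa R'$. The union is $(\kappa,5R')$-cheap, which proves the claim.

Since $5R'\le R/2$, the covering bound holds at scale $5R'$. Lemma 7 splits each of our sets into at most $1/\epsilon$ slices of diameter at most $10\theta R'\le\epsilon R$. Hence $\mathrm{sep}(\gamma)\le M_0$, a contradiction. ∎

**Lemma 9** *For $0<\epsilon\le1/2$ there is $\kappa=1/\mathrm{poly}(\alpha,1/\epsilon)\le\epsilon^2$ such that every $(\kappa,R)$-cheap set $S$ has a coordinate $u:S\to\mathbb R$ with these properties:*

1. *$\big||u(x)-u(y)|-\lambda(x,y)\big|\le\epsilon R$ for all $x,y\in S$.*
2. *If $a,w,b\in S$ and $u(a)+r\le u(w)\le u(b)-r$, with $r\ge256\alpha^2\epsilon R$, then every point of $X$ within $r/(256\alpha^2)$ of $w$ is within $\epsilon R$ of $S$.*

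**Proof:** Lemmas 7 and 8 give the first part. For the second, let $z$ be such a point and let $\gamma\subseteq S$ be a cheap chain from $a$ to $b$. For small $\kappa$, each step changes $u$ by at most $2\epsilon R$.

Let $z'$ be the first point of $\gamma$ with $u\ge u(w)$, and $z''$ the last with $u\le u(w)$. Both are within $3\epsilon R$ of $w$, hence within $r/(64\alpha^2)$ of $z$. The part of $\gamma$ up to $z'$ avoids $B(b,r/(2\alpha))$, and the part from $z''$ avoids $B(a,r/(2\alpha))$. Lemma 8 supplies the covering needed in Lemma 6. That lemma, with radius $r/(2\alpha)$, forces $\gamma$ to meet $B(z,\epsilon R)$. ∎

### 3.6 Order Production

Let $\delta=c\,\alpha^{-4}$ for a small absolute constant $c$. For a function $T:X\to\mathbb R$ and a scale $W$, call $x,y$ *near* if $|Tx-Ty|\le10W$. Call $T$ a *chart at scale $W$* if all near pairs satisfy

$$d(x,y)-\delta W\le|Tx-Ty|\le\alpha\, d(x,y)+\delta W.\tag{9}$$

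**Lemma 10** *Let $T$ be a chart at scale $W$. Suppose $T(A)$ has diameter at most $10W$ and consecutive values at most $2\delta W$ apart. If $u:A\to\mathbb R$ also satisfies (9) on $A$, then after possibly negating $u$,*

$$u(y)-u(x)\ge(Ty-Tx)/\alpha-40\alpha^3\delta W\qquad\text{for all }x,y\in A\text{ with } Tx\le Ty.$$

**Proof:** Put $\tau=8\alpha^3\delta W$. By (9), consecutive values of $u(A)$ differ by at most $4\alpha\delta W$. Suppose $Tx\le Tz\le Ty$, and walk from $x$ to $y$ through $A$ in order of $u$. Each step changes $T$ by at most $6\alpha^2\delta W$. So some point of the walk is within $7\alpha^2\delta W$ of $z$. Therefore $u(z)$ lies between $u(x)$ and $u(y)$, up to $\tau$.

Let $p$ and $q$ minimize and maximize $T$ on $A$, and choose the sign so that $u(p)\le u(q)$. If $Tx\le Ty$, then $u(x)\le\max(u(p),u(y))+\tau\le u(y)+2\tau$. Thus $u(y)-u(x)\ge|u(y)-u(x)|-4\tau$, and (9) finishes the proof. ∎

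**Lemma 11** *Given a chart $T$ at scale $W$, there is a random chart $T'$ at scale $\delta W$ such that:*

1. *$T'x\le T'y+10\delta W$ implies $Tx\le Ty+3W$.*
2. *A pair near in $T$ fails to be near in $T'$ with probability at most $\mathrm{poly}(\alpha)\,c_W(x,y)/W$.*

**Proof:** Put $R=100W$ and $\epsilon_2=\delta^2/10^4$. Let $\kappa_2$ be given by Lemma 9 for $\epsilon_2$. Put $\epsilon_1=\kappa_2/(100\alpha)$, let $\kappa_1$ be given by Lemma 9 for $\epsilon_1$, and put $s=\kappa_1R/8$. Then $W/s\le\mathrm{poly}(\alpha)$.

A *link* is a near pair with $c_R\le s$. For other near pairs, part 2 is trivial. A link has length at most $\epsilon_1R$, so its $T$-values differ by at most $2\delta W$.

*Segments.* Call an integer $i$ *bridged* if a chain of links of total $c_R$-cost at most $s$ leads from $\{T\le(i-\frac13)W\}$ to $\{T\ge(i+\frac13)W\}$. In that case fix such a chain $\gamma_i$, trimmed so that only its ends lie in these sets, and put $V_i=\{T\le iW\}$.

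For unbridged $i$, draw $U_i$ uniformly from $[0,s]$. Let $V_i$ be the set reachable from $\{T\le(i-\frac13)W\}$ by links of total cost at most $U_i$. A link is separated by such a set with probability at most $c_R/s$, and only one value of $i$ can affect it.

The sets $V_i$ are nested. Each *segment* $X_i=V_{i+1}\setminus V_i$ has its $T$-values in $[(i-\frac13)W,(i+\frac43)W]$, and so has diameter at most $2W$.

*Strands.* In each nonempty segment choose a point $o$, and put $\chi=(d(o,\cdot)-2W)_+$. Let $\sigma$ be the shortest-path pseudometric on $X$ with step costs $c_R(x,y)+|\chi(x)-\chi(y)|$. Apply Lemma 4 with radius $2W$. Since $\chi=0$ on the segment, the resulting map $\pi$ separates a link inside it with probability at most $\mathrm{poly}(\alpha)c_W/W$.

Delete the links separated by $\pi$ or by an unbridged $V_i$. The connected components of a segment under the remaining links are its *strands*. Each strand lies in a $\sigma$-ball of radius $4s$. This ball is a $(\kappa_1,R)$-cheap set of diameter at most $5W$, which we call the strand's *hull*. A bridge $\gamma_i$ is its own hull.

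We will use the following fact.

> $(*)$ If a strand or bridge has $T$-values at least $W/10$ above and below $Tz$, then $z$ is within $\epsilon_1R$ of its hull.

Indeed, it contains a point $w$ with $|Tw-Tz|\le2\delta W$, so $d(z,w)\le3\delta W$. By Lemma 10, the coordinate of the hull extends at least $W/(20\alpha)$ on both sides of $u(w)$. Part 2 of Lemma 9 gives $(*)$.

*Pieces.* We group the strands of $X_i$ as follows.

- If $i$ is bridged, the strands containing a point with $T\le iW+2\delta W$ form the *first piece*.
- If $i+1$ is bridged, those containing a point with $T\ge(i+1)W-2\delta W$ form the *last piece*.
- If a strand qualifies for both, call $X_i$ *spanned*. All of $X_i$ is then one piece, both first and last.
- Every remaining strand is a piece by itself.

List the pieces by segment, with first and last pieces in those positions. For bridged $i$, let $A_i$ be the union of the last piece of $X_{i-1}$ and the first piece of $X_i$. Both are nonempty, because $\gamma_i$ has a link crossing $iW$. Consecutive values of $T(A_i)$ differ by at most $2\delta W$.

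We claim that $A_i$ lies in a $(\kappa_2,R)$-cheap set. By $(*)$, all points with $|T-iW|\le W/5$ are within $\epsilon_1R$ of $\gamma_i$. Each strand that was merged because of the index $i$ contains such a point. If $X_i$ is spanned, $(*)$ puts each of its points within $\epsilon_1R$ of $\gamma_i$, of $\gamma_{i+1}$, or of the hull of a spanning strand. That strand comes within $\epsilon_1R$ of both bridges. The same holds for $X_{i-1}$.

The union of $A_i$ with these hulls and bridges has diameter at most $R$. Any two of its points are joined inside it by at most five $(\kappa_1,R)$-cheap chains and six steps of length at most $\epsilon_1R$. The total cost is at most $\kappa_2R$, which proves the claim.

*Coordinates.* Put $\zeta=\epsilon_2R$. Lemma 9 gives a coordinate $u_i$ on $A_i$ with error $\zeta$, and we orient it by Lemma 10. A piece lying in no $A_i$ receives the coordinate of its hull.

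If $X_i$ is spanned, it carries both $u_i$ and $u_{i+1}$. After translating $u_{i+1}$, they agree on $X_i$ within $8\zeta$. To see this, make both vanish at the point of least $T$. Their absolute values then agree within $2\zeta$. At the point $q$ of greatest $T$, both exceed $W/(3\alpha)$. If they have opposite signs at $x$, comparing their distances from $x$ to $q$ gives $|u_i(x)|\le3\zeta$, which proves the bound. Make these translations from left to right.

The sets $A_i$ join consecutive pieces into maximal runs. On each piece, let $T'$ be one of its coordinates. Then translate whole runs so that each lies more than $10\delta W$ beyond the previous one. On every piece and every $A_i$,

$$\big||T'x-T'y|-\lambda(x,y)\big|\le17\zeta\le\delta^2W.\tag{10}$$

Suppose $x$ is in a later piece than $y$, and no $A_i$ contains both. We claim that $T'x>T'y+10\delta W$. For different runs this holds by construction. Within a run, the intermediate pieces are spanned segments $X_j$. Choose in each a point with $T$ within $2\delta W$ of $(j+\frac12)W$. In the resulting sequence from $y$ to $x$, consecutive points share some $A_j$, and $T$ increases by at least $W/3$. By Lemma 10, each step increases $T'$ by at least $W/(4\alpha)>10\delta W$.

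Thus pairs near in $T'$ share a piece or an $A_i$, and (10) shows that $T'$ is a chart. The same claim gives part 1, since the segment of $x$ is then at most one beyond that of $y$. Finally, an undeleted link lies in a strand or crosses a bridged $V_i$, in which case it lies in $A_i$. By (10) it is near in $T'$. This proves part 2. ∎

We now finish the proof of Theorem 1. Let $W_k=\delta^{k-1}\mathrm{diam}\,X$. The constant function $T_0$ is a chart at scale $W_0$. Apply Lemma 11 repeatedly, stopping at a level $K$ where $11W_K$ is below every nonzero distance. No two distinct points are near in $T_K$. Order $X$ by $T_K$.

If $x$ precedes $z$, downward induction with part 1 gives $T_kx\le T_kz+3W_k$ for every $k$. Fix $x\ne y$, and let $k+1$ be the first level at which they are not near. Every point of $[x,y]$ is then near $x$ or $y$ in $T_k$, so $\mathrm{diam}[x,y]\le33W_k$. By part 2 and (5),

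$$\mathbf E\,\mathrm{diam}[x,y]\le\sum_k33W_k\cdot\mathrm{poly}(\alpha)\,\frac{c_{W_k}(x,y)}{W_k}\le\mathrm{poly}(\alpha)\,d(x,y).\qquad∎$$

## 4 Concluding Remarks

A family of finite metric spaces admits consistent sampling with bounded distortion if and only if it admits random orders with bounded distortion. Whenever it does, weighted min-hashing and inversion of cumulative distribution functions suffice to build the sampler.

Three questions remain. We have not optimized the exponent in Theorem 1 and do not determine its best value. The recovery of an order is an existence proof, and we give no efficient algorithm for it. Finally, Section 3 relies on exact marginals, so it does not classify samplers that may overweight points by a constant factor.
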